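# Worst-Case Local Convergence of Double Krylov Restarts for the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Lanczos method of Zhang and Shen [*SIAM J. Sci. Comput.*, 40 (2018), pp. A2005–A2032] for the trust-region subproblem restarts on the sum of two Krylov subspaces. One has dimension $k$ and is generated by the residual; the other has dimension $m$ and is generated by the iterate. The known error bound is a Chebyshev bound of degree $\min(k,m)$, although $k\gg m$ in practice. We study how far this degree can be raised, in exact arithmetic and near the solution of a nondegenerate problem with a positive multiplier. Without the nested step, the exact worst-case factor is the Chebyshev factor of degree $\min(k,2m)$. It is approached by infinite runs from the origin whose first cycle has length $m$ or $m+1$. With a nested step of memory at least two, the degree falls back to $\min(k,m)$ once the first iterate is missing from the outer basis. This happens when the memory is truncated, or when the basis is empty after the truncated conjugate gradient initialization. For every number of cycles we construct concave problems, with an accurate first iterate and dimension growing with that number, on which the later cycles gain only this degree and the multiplier error stays of order one. The untruncated method that keeps the first iterate in its basis is not covered by the lower bounds.

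**Key words.** trust-region subproblem, Lanczos method, restarting, nested iteration, lower bound, Chebyshev polynomial

**AMS subject classifications.** 90C20, 65F10, 65K05

## 1. Introduction

The purpose of this paper is to find the limits of a restarted Lanczos method for the trust-region subproblem (TRS)

$$\min_{\|s\|_M\le\Delta} f(s),\qquad f(s)=\tfrac12 s^THs+s^Tg, \tag{1.1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric and $M$ is symmetric positive definite. Let $s_*$ be the solution and $\lambda_*$ its Lagrange multiplier. Let $\kappa>1$ bound the condition number of $M^{-1/2}(H+\lambda_*M)M^{-1/2}$. We measure the error of a feasible point by

$$E(s)=\sqrt{2\,(f(s)-f(s_*))}.$$

The generalized Lanczos trust-region (GLTR) method [6] solves (1.1) on growing Krylov subspaces, and its convergence is well understood. Upper bounds are given in [1, 4, 7, 13, 20]. Carmon and Duchi [1] also proved lower bounds, which show that the rate of the conjugate gradient (CG) method is essentially the best possible.

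To limit the size of the subspaces, Zhang and Shen [19] introduced a restarted method, LTRSR. Its inner step minimizes $f$ on the sum of two Krylov subspaces, of dimensions $k$ and $m$. Its outer, or nested, step follows GMRESR [18] and minimizes $f$ along earlier corrections. The scheme was later extended to cubic regularization [12]. For an inner step from $s$ to a boundary point $\hat s$, and in the absence of breakdown, [19, Theorem 4.6] gives

$$E(\hat s)\le \frac{2\sqrt\kappa}{T_{\min(k,m)}}\,E(s), \tag{1.2}$$

where $T_j$ is the value of the $j$th Chebyshev polynomial at $(\kappa+1)/(\kappa-1)$. The recommended parameters are $k=50$ and $m=2$. For these, (1.2) credits a cycle of about 52 matrix-vector products with degree 2.

It is natural to ask whether $\min(k,m)$ can be replaced by $k$. The earlier results known to us do not decide this. Lower bounds based on the total Krylov degree, as in [1], allow a gain of degree $k$ in each cycle. The sharp bounds for flexible linear solvers [9, 14] involve no multiplier. The convergence theory of the sequential subspace method [10, 11] relies on a Newton direction or an eigenvector in each subspace.

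We show that the answer is negative for three forms of the method, and we find the correct degree for each.

* *Without the outer step*, the worst-case local factor is exactly $1/T_{\min(k,2m)}$ (Corollary 3.2 and Theorem 3.4; the examples use a first cycle of length $m$ or $m+1$). Thus the factor $2\sqrt\kappa$ in (1.2) can be removed locally and $m$ can be doubled, but no further improvement is possible.
* *With the outer step*, in the limited-memory form or in the form initialized by truncated CG (tCG) with an empty outer basis, the degree $\min(k,m)$ is sharp over arbitrarily many cycles (Theorem 4.3). The examples have negative definite $H$ and a sufficiently accurate first iterate, and their order depends on the number of cycles. On the same examples, omitting the outer step gives degree $k$.

The first result comes from a Galerkin condition that each inner step passes to the next. The second comes from the multiplier of the outer step. When all stored corrections are short chords of the constraint sphere, this multiplier can be wrong by an amount that does not shrink with the error. The residual is then almost parallel to the iterate, and the two Krylov subspaces exchange roles. Corollary 3.2 includes a small modification that restores the degree $\min(k,2m)$.

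Section 2 recalls the method and prepares the tools. Section 3 treats the restart without nesting, section 4 treats the nested forms, and section 5 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_C^2=x^TCx$. The $j$th coordinate vector is $e_j$. We write $\mathcal K_j(C,x)=\operatorname{span}(x,Cx,\dots,C^{j-1}x)$, with $\mathcal K_0=\{0\}$. This subspace is unchanged when a multiple of $I$ is added to $C$, and its largest dimension over $j$ is the *grade* of $x$. With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,

$$T_j=\tfrac12(\rho^j+\rho^{-j}),\qquad \rho^j\le 1/T_j\le2\rho^j,\qquad T_{2j}=2T_j^2-1 .$$

Finally, $L_j$ is the Chebyshev polynomial of degree $j$ for $[1,\kappa]$, scaled so that $L_j(0)=1$. It satisfies $|L_j|\le1/T_j$ on $[1,\kappa]$.

## 2. The nested Lanczos method for TRS

### 2.1. The iteration and its variants

A linear change of variables reduces (1.1) to $M=I$ and $\Delta=1$. Put $A=H+\lambda_*I$. By the optimality conditions [16], $As_*=-g$ and $A$ is positive semidefinite. We assume that $\lambda_*>0$ and that $A$ is positive definite. After scaling $f$,

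$$\lambda_*>0,\qquad \|s_*\|=1,\qquad \operatorname{spec}(A)\subset[1,\kappa]. \tag{2.1}$$

Conversely, any $A,s_*,\lambda_*$ satisfying (2.1) define such a problem through $H=A-\lambda_*I$ and $g=-As_*$. For feasible $s$,

$$E(s)^2=\|s-s_*\|_A^2+\lambda_*(1-\|s\|^2). \tag{2.2}$$

To *solve the TRS on* an affine subspace means to minimize $f$ over its intersection with the unit ball. A solution $s$ has a multiplier $\lambda\ge0$ with $\lambda(1-\|s\|)=0$. Its residual $(H+\lambda I)s+g$ is orthogonal to the directions of the affine subspace.

Fix $k,m,\ell\ge1$. The initial cycle solves the TRS on $\mathcal K_\ell(H,g)$ and returns $(s_1,\lambda_1)$. Put $u_0=s_1$. Cycle $i\ge1$ has two steps.

**Inner step.** With $r_i=(H+\lambda_iI)s_i+g$, solve the TRS on
$$\mathcal V_i=\mathcal K_k(H,r_i)+\mathcal K_m(H,s_i).$$
Call the solution $\hat s_{i+1}=s_i+u_i$.

**Outer step.** Obtain $(s_{i+1},\lambda_{i+1})$ by solving the TRS on
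$$s_i+\operatorname{span}\{u_j:j\in J_i\},\qquad J_i=\{j:\ \max(j_0,\,i-\varsigma+1)\le j\le i\}.$$

Here $\varsigma$ is the memory. We distinguish three forms of the method.

* The *plain restart* omits the outer step and keeps the solution and multiplier of the inner step. It is tested in [19, section 6.2].
* LTRSR($\varsigma$) has $j_0=0$. For $\varsigma=\infty$ it is [19, Algorithm 3.2]. Finite $\varsigma$ is the truncation proposed in [19, section 3.3].
* LTRSR_tCG($\varsigma$) has $j_0=1$. It is [19, Algorithm 5.2] in the boundary case, with $\ell=k_0^{\max}$ and indices shifted by one. We take its outer basis to be initially empty, which is the only initialization of that basis given in [19].

Arithmetic is exact and the stopping tolerance is zero. We write $z_i=s_i-s_*$, $\tau_i=\lambda_i-\lambda_*$ and $E_i=E(s_i)$. The sequence $E_i$ is nonincreasing, and

$$r_i=Az_i+\tau_is_i. \tag{2.3}$$

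### 2.2. Two basic lemmas

Let $P=I-s_*s_*^T$ and $B=PAP$. The restriction of $B$ to $s_*^\perp$ has spectrum in $[1,\kappa]$. In Lemma 2.1, Theorem 3.1 and Lemma 3.3, the implied constants and the meaning of "small" depend only on $\kappa$, $\lambda_*$ and $m$.

**Lemma 2.1.** *Let $s$ be feasible with $E=E(s)$ small, and put $z=s-s_*$ and $x=Pz$.*

(i) *We have $\|z\|\le E$, $z=x+O(E^2)$, and $Az-(s_*^TAz)s=Bx+O(E^2)$.*

(ii) *If $r=(H+\lambda I)s+g$ is orthogonal to $s$, then $\lambda-\lambda_*=O(E)$ and $r=Bx+O(E^2)$.*

(iii) *If $s$ solves the TRS on a linear subspace, then* (ii) *applies, $\|s\|=1$, and $E=\|x\|_A+O(E^2)$. In particular, $r=0$ only if $E=0$.*

*Proof.* By (2.2), $\|z\|\le E$ and $2s_*^Tz=\|s\|^2-1-\|z\|^2=O(E^2)$. Also $Az-(s_*^TAz)s=PAz-(s_*^TAz)z$. This proves (i). In (ii), $r=Az+(\lambda-\lambda_*)s$, so
$$\lambda-\lambda_*=-s^TAz/\|s\|^2=-s_*^TAz+O(E^2),$$
and (i) applies. In (iii), $r\perp s$, so $\lambda>0$ by (ii). Hence $\|s\|=1$ and $E=\|z\|_A$. ∎

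The next lemma is the classical extremal example for CG [8, 15].

**Lemma 2.2.** *Let $d\ge1$, and let $\Theta$ be the diagonal matrix of the $d+1$ extreme points of $L_d$ on $[1,\kappa]$. There is a vector $\sigma$ such that $\sigma$ and $w=L_d(\Theta)\sigma$ have no zero entries, and*

$$w\perp\mathcal K_d(\Theta,\sigma),\qquad w^T\Theta^{-1}\sigma=w^T\Theta^{-1}w=\sigma^T\Theta^{-1}\sigma/T_d^2. \tag{2.4}$$

*In particular, $d$ steps of CG with initial residual $\sigma$ reduce the $\Theta$-norm of the error by exactly the factor $1/T_d$.*

*Proof.* Order the points $\theta_j$ and put $c_j=\prod_{l\ne j}(\theta_j-\theta_l)^{-1}$. The $c_j$ alternate in sign, and $\sum_jc_jq(\theta_j)=0$ for every polynomial $q$ of degree less than $d$. The values $L_d(\theta_j)=\pm1/T_d$ also alternate, so $\sigma_j=|c_j|^{1/2}$ gives the orthogonality. The equalities follow from $\Theta^{-1}(\sigma-w)\in\mathcal K_d(\Theta,\sigma)$ and $|w_j|=\sigma_j/T_d$. ∎

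### 2.3. A family of nearly decoupled problems

Let $C$ be symmetric with spectrum in $[1,\kappa]$, and let $x_1\neq0$ be a vector of matching size. Choose a diagonal $\ell\times\ell$ matrix $A_0$ with distinct entries in $[1,\kappa]\setminus\operatorname{spec}(C)$. Choose a unit vector $a\in\mathbb R^\ell$ with no zero entries. Let $\chi$ be the polynomial of degree $\ell$ with $\chi(0)=1$ and $\chi(A_0)=0$. For fixed $\lambda_*>0$ and small $\varepsilon>0$, define a TRS by

$$A=A_0\oplus C,\qquad s_*=\big(\sqrt{1-\varepsilon^2\|b\|^2}\;a,\ \varepsilon b\big),\qquad b=-\chi(C)^{-1}x_1. \tag{2.5}$$

Limits are taken along a sequence $\varepsilon\to0$. We write $s\leadsto x$ if $(s-s_*)/\varepsilon\to(0,x)$. Convergence of subspaces means convergence of their orthogonal projectors. It holds whenever spanning vectors converge to linearly independent limits.

**Lemma 2.3.** *For the problems* (2.5), *let linear subspaces $\mathcal V^\varepsilon$ converge to $\mathcal V'\oplus\mathcal V''$, where $\mathcal V'$ lies in the first block and $\mathcal V''$ in the second. Suppose that $\mathcal V^\varepsilon$ contains a point $s^\circ\leadsto x$. Let $s$ solve the TRS on $\mathcal V^\varepsilon$, with residual $r$. Then*
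$$s\leadsto y,\qquad r/\varepsilon\to(0,Cy),$$
*where $y$ minimizes $\|\cdot\|_C$ over $x+\mathcal V''$. In particular,*

$$s_1\leadsto x_1,\qquad r_1/\varepsilon\to(0,Cx_1). \tag{2.6}$$

*Proof.* Since $s^\circ\to(a,0)$, we have $a\in\mathcal V'$. Since $\|s^\circ\|=1+o(\varepsilon)$, comparison with $s^\circ/\|s^\circ\|$ gives $E(s)=O(\varepsilon)$. By Lemma 2.1, $r=A(s-s_*)+\tau s$ with $\tau=O(\varepsilon)$, and $s_*^T(s-s_*)=O(\varepsilon^2)$.

Take a subsequence on which $(s-s_*)/\varepsilon\to(y',y)$ and $\tau/\varepsilon\to\tau'$. Then
$$a^Ty'=0,\qquad (y',\,y-x)\in\mathcal V'\oplus\mathcal V'',\qquad (A_0y'+\tau'a,\ Cy)\perp\mathcal V'\oplus\mathcal V''.$$
Testing the last relation with $y'$ gives $y'=0$, and testing it with $a$ then gives $\tau'=0$. The remaining conditions characterize the stated minimizer $y$. The limit therefore does not depend on the subsequence.

For (2.6), note that $\mathcal K_\ell(A,g)\to\mathbb R^\ell\oplus\{0\}$. This subspace contains $(I-\chi(A))s_*=s_*+\varepsilon(0,x_1)$. ∎

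## 3. Convergence of the plain restart

### 3.1. A priori error bounds

We compare the inner step with a Chebyshev iteration for $B$. Each multiplication by $B$ differs from multiplication by $A$ by a multiple of $s_*$, and the second Krylov subspace has to absorb these terms. Under a Galerkin condition, the first $m-1$ of them vanish to first order. A related simplification is used for CG augmented by a Krylov subspace in [3].

**Theorem 3.1.** *Assume* (2.1). *Let $s$ be feasible, $\lambda\in\mathbb R$ and $r=(H+\lambda I)s+g$. Let $\hat s$ solve the TRS on $\mathcal V=\mathcal K_k(H,r)+\mathcal K_m(H,s)$. There is a constant $\Gamma=\Gamma(\kappa,\lambda_*,m)$ such that*

$$E(\hat s)\le \frac{E(s)}{T_\nu}+\Gamma E(s)^2 \tag{3.1}$$

*holds with $\nu=\min(k,m)$. It holds with $\nu=\min(k,2m)$ if*

$$r\perp\operatorname{span}(s)+\mathcal K_{m-1}(H,g). \tag{3.2}$$

*Proof.* Since $E(\hat s)\le E(s)$, we may assume that $E=E(s)$ is small. Let $z$ and $x$ be as in Lemma 2.1, and put $\gamma_l=g^TB^lx=O(E)$. From $As_*=-g$ we get $B^{l+1}x=AB^lx+\gamma_ls_*$. Therefore

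$$B^jx=A^{j-1}Bx+\sum_{l=1}^{j-1}\gamma_lA^{j-1-l}s_*. \tag{3.3}$$

We claim that

$$\operatorname{dist}(B^jx,\mathcal V)=O(E^2),\qquad 1\le j\le\nu. \tag{3.4}$$

First let $\nu=\min(k,m)$. The vector $\tilde r=Az-(s_*^TAz)s$ lies in $r+\operatorname{span}(s)$. Replace $Bx$ by $\tilde r$ and $s_*$ by $s$ on the right of (3.3). This changes the vector by $O(E^2)$ and puts it in $\mathcal V$.

Now assume (3.2), so that $r=Bx+O(E^2)$. For $j\le m-1$ we have $g^TA^{j-1}r=0$. Multiplying (3.3) by $g^T$ and using induction on $j$ gives
$$\gamma_1,\dots,\gamma_{m-1}=O(E^2).$$
Hence, for $j\le\min(k,2m)$,
$$B^jx=A^{j-1}r+\sum_{l=m}^{j-1}\gamma_lA^{j-1-l}s+O(E^2).$$
The exponents in the sum are at most $j-1-m\le m-1$. This proves (3.4).

By (3.4) and $L_\nu(0)=1$, the subspace $\mathcal V$ contains a point
$$s+(L_\nu(B)-I)x+O(E^2)=s_*+L_\nu(B)x+O(E^2).$$
Its norm is $1+O(E^2)$, because $L_\nu(B)x\perp s_*$. Normalize it and apply (2.2). This yields
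$$E(\hat s)\le\|L_\nu(B)x\|_A+O(E^2)\le \|x\|_A/T_\nu+O(E^2)\le E/T_\nu+O(E^2).\qquad∎$$

**Corollary 3.2.** *Assume* (2.1). *All three forms of the method satisfy $E_{i+1}\le E_i/T_{\min(k,m)}+\Gamma E_i^2$. The plain restart satisfies*

$$E_{i+1}\le \frac{E_i}{T_{\min(k,2m)}}+\Gamma E_i^2,\qquad i\ge2. \tag{3.5}$$

*The nested forms satisfy* (3.5), *for any memory, if $\operatorname{span}(s_i)+\mathcal K_{m-1}(H,g)$ is added to the directions of the outer step.*

*Proof.* We always have $E_{i+1}\le E(\hat s_{i+1})$, which gives the first claim. It also gives (3.5) when $k\le m$. If $k>m$, then $g=r_{i-1}-(H+\lambda_{i-1}I)s_{i-1}$ shows that $\mathcal K_{m-1}(H,g)\subset\mathcal V_{i-1}$. In the plain restart, $s_i\in\mathcal V_{i-1}$ and $r_i\perp\mathcal V_{i-1}$, so (3.2) holds. The enlarged outer step enforces (3.2) directly. ∎

In particular, convergence is locally linear for all $k,m\ge1$. The bound (1.2) is a contraction only when $T_{\min(k,m)}>2\sqrt\kappa$.

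### 3.2. Sharpness of the bound

The pseudoinverse of $B$ is

$$B^\dagger=A^{-1}-\frac{A^{-1}s_*s_*^TA^{-1}}{s_*^TA^{-1}s_*}. \tag{3.6}$$

For vectors outside $\operatorname{span}(s_*)$, or for the lines that they span, define
$$\cos(\omega,\omega')=\frac{|\omega^TB^\dagger\omega'|}{\|\omega\|_{B^\dagger}\|\omega'\|_{B^\dagger}}.$$

**Lemma 3.3.** *In the plain restart, let $E_i>0$ be small and let $0\ne\omega\perp\mathcal V_i$. Then $E_{i+1}/E_i\ge\cos(\omega,r_i)-O(E_i)$.*

*Proof.* Take $\|\omega\|=1$. Since $\omega\perp s_i$, we have $\omega^Ts_*=O(E_i)$, so $\|\omega\|_{B^\dagger}$ is bounded away from zero. Since $s_{i+1}-s_i\in\mathcal V_i$, we have $\omega^Tz_{i+1}=\omega^Tz_i$. Lemma 2.1 gives
$$|\omega^Tz_{i+1}|\le\|\omega\|_{B^\dagger}E_{i+1}+O(E_i^2),\qquad \omega^Tz_i=\omega^TB^\dagger r_i+O(E_i^2),$$
and $E_i=\|r_i\|_{B^\dagger}+O(E_i^2)$. The claim follows by combining these relations. ∎

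**Theorem 3.4.** *Let $k,m\ge1$, $\kappa>1$, $\lambda_*>0$ and $\delta>0$. There are a TRS satisfying* (2.1), *of order at most $3m+2$, and a length $\ell\in\{m,m+1\}$ with the following property. The plain restart converges to $s_*$ without terminating, and*

$$\left|\frac{E_{i+1}}{E_i}-\frac1{T_{\min(k,2m)}}\right|\le\delta\qquad\text{for all } i\ge2 .$$

*Proof.* In each of the two cases we construct problems with $E_1\to0$ as a parameter $\varepsilon\to0$. For small $\varepsilon$, Corollary 3.2 then gives the upper bound, convergence, and $\sum_iE_i=O(E_1)$. It remains to prove the lower bound.

*Case $k\le2m$.* Take $\Theta,\sigma,w$ from Lemma 2.2 with $d=k$. Use (2.5) with $\ell=m$, $C=\Theta$ and $x_1=\Theta^{-1}\sigma$. The order is $k+m+1$. We perturb a two-cycle of restarted CG of the kind found by Forsythe [5]; see [2] for the present state of that theory.

Let $\omega_+$ and $\omega_-$ be the lines spanned by $(0,\sigma)$ and $(0,w)$. For $s$ near $(a,0)$ and a line $\omega$ near $\omega_\pm$, the subspace $\mathcal K_k(A,\omega)+\mathcal K_m(A,s)$ is a hyperplane. Its normal line $\Phi(s,\omega)$ is a smooth function of $(s,\omega)$ and does not involve $\varepsilon$.

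By the symmetry of $A$, the relation $\omega'\perp\mathcal K_k(A,\omega)$ is equivalent to $\omega\perp\mathcal K_k(A,\omega')$. Hence $\Phi((a,0),\omega_\pm)=\omega_\mp$, and near these points

$$\Phi(s,\Phi(s,\omega))=\omega\qquad\text{whenever }\omega\perp\mathcal K_m(A,s). \tag{3.7}$$

Let $\omega_i=\operatorname{span}(r_i)$. By (2.6), $\omega_1\to\omega_+$. At $\varepsilon=0$, (2.4) and (3.6) give $\cos(\omega_+,\omega_-)=1/T_k$. Suppose that $\omega_i$ lies in a small fixed neighborhood of $\omega_\pm$. Lemma 3.3, applied to $\Phi(s_i,\omega_i)$, shows that $E_{i+1}>0$. Thus $r_{i+1}\ne0$ and $\omega_{i+1}=\Phi(s_i,\omega_i)$.

Since $\omega_{i+1}\perp\mathcal K_m(A,s_i)$, (3.7) and Lipschitz continuity give
$$\omega_{i+3}=\Phi(s_{i+2},\Phi(s_{i+1},\omega_{i+1}))=\omega_{i+1}+O(E_i),\qquad i\ge1,$$
as long as the lines stay in these neighborhoods. Now $\omega_2\to\omega_-$, $\omega_3\to\omega_+$ and $\sum_iE_i\to0$. By induction the lines never leave the neighborhoods, and they lie alternately within $o(1)$ of $\omega_+$ and $\omega_-$, uniformly in $i$. Lemma 3.3 gives $E_{i+1}/E_i\ge1/T_k-o(1)$, uniformly in $i$.

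*Case $k>2m$.* Here $k\ge m+2$. We make the residual alternate exactly between two invariant subspaces. Take $\Theta,\sigma,w$ from Lemma 2.2 with $d=m$. Choose $\theta\in(1,\kappa)$ that is neither an extreme point nor a zero of $L_m$, and set
$$A^{(1)}=\Theta\oplus\theta,\qquad g^{(1)}=-(\Theta\sigma,\varepsilon),\qquad g^{(2)}=-\Theta\sigma .$$
Let $A^{(2)}$ be the diagonal matrix of the $m+1$ Ritz values of $A^{(1)}$ on $\mathcal K_{m+1}(A^{(1)},g^{(1)})$. These values are distinct and lie in $[1,\kappa]$. With matching order, $A^{(2)}\to\Theta$ as $\varepsilon\to0$.

Put $A=A^{(1)}\oplus A^{(2)}$, which has order $2m+3$. Rescale $g=(g^{(1)},g^{(2)})$ so that $s_*=-A^{-1}g$ is a unit vector, and take $\ell=m+1$. The limit of $s_*$ is a multiple of $((\sigma,0),\sigma)$. At $\varepsilon=0$ the vector $g$ has grade $m+1$. Hence $\mathcal K_{m+1}(A,g)$ converges to a subspace containing the limit of $s_*$, and $E_1\to0$.

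We say that a vector *fills* a block if it has no zero entry in that block and vanishes in the other. Let $\pi$ be the characteristic polynomial of $A^{(2)}$. By the definition of the Ritz values,
$$\pi(A)g=(\pi(A^{(1)})g^{(1)},0)\perp\mathcal K_{m+1}(A,g).$$
This vector is nonzero because $g^{(1)}$ has grade $m+2$. It fills block 1: by the Vandermonde determinant, a nonzero vector orthogonal to $\mathcal K_{m+1}(A^{(1)},g^{(1)})$ has at least $m+2$ nonzero entries.

The residual $r_1$ lies in $\mathcal K_{m+2}(A,g)$ and is orthogonal to $\mathcal K_{m+1}(A,g)$. It is nonzero because the grade of $g$ exceeds $m+1$. So $r_1$ is a multiple of $\pi(A)g$ and fills block 1.

Suppose that $r_i$ fills one block, and let $j$ index the other. Since $k\ge m+2$, the subspace $\mathcal K_k(A,r_i)$ is the whole filled block. Thus $\mathcal V_i$ is the direct sum of that block and $\mathcal K_m(A^{(j)},s_i^{(j)})$. Moreover,

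$$(A^{(j)}+\tau_iI)s_i^{(j)}=-g^{(j)}, \tag{3.8}$$

so $s_i^{(j)}$ has no zero entry. It follows that $r_{i+1}$ vanishes in the filled block. In block $j$ it lies in $\mathcal K_{m+1}(A^{(j)},s_i^{(j)})$, by (3.8), and is orthogonal to $\mathcal K_m(A^{(j)},s_i^{(j)})$.

Therefore $r_{i+1}$ is a multiple of
$$\omega_{i+1}=\pi_i(A^{(j)})s_i^{(j)}\quad\text{(extended by zeros)},\qquad \omega_{i+1}\perp\mathcal V_i,$$
where $\pi_i$ is the monic Lanczos polynomial of degree $m$ for $(A^{(j)},s_i^{(j)})$. Since $\|s_i-s_*\|\le E_1$, (2.4) shows that $\pi_i$ tends to a multiple of $L_m$, uniformly in $i$. For small $\varepsilon$, the vector $\omega_{i+1}$ thus fills block $j$. Its direction tends uniformly to that of $\omega^{(j)}$, where
$$\omega^{(1)}=((w,0),0),\qquad\omega^{(2)}=(0,w).$$

Next we show that $r_2\ne0$. Otherwise $s_*=s_2\in\mathcal V_1$ by Lemma 2.1, and (3.8) gives
$$s_*^{(2)}=s_1^{(2)}+\tau_1(A^{(2)})^{-1}s_1^{(2)}\in\mathcal K_m(A^{(2)},s_1^{(2)}).$$
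As $s_1^{(2)}$ has grade $m+1$, this forces $\tau_1=0$. Then $s_1\ne s_*$ is a CG iterate for $As=-g$ started at zero. The norms of such iterates increase strictly until termination [17], so $\|s_1\|<1$. This contradicts Lemma 2.1(iii).

Finally, put $\alpha=\sigma^T\Theta^{-1}\sigma$ and $\beta=\alpha/T_m^2$. At $\varepsilon=0$, (2.4) and (3.6) give
$$\cos(\omega^{(1)},\omega^{(2)})=\frac{\beta^2/(2\alpha)}{\beta-\beta^2/(2\alpha)}=\frac1{2T_m^2-1}=\frac1{T_{2m}}.$$
If $i\ge2$ and $r_i$ is a nonzero multiple of $\omega_i$, Lemma 3.3 with $\omega=\omega_{i+1}$ gives $E_{i+1}/E_i\ge1/T_{2m}-o(1)$, uniformly in $i$. In particular $r_{i+1}\ne0$, and the induction continues for all $i$. ∎

*Remark* 3.1.

(1) In the second construction the iterates are the same for every $k>2m$. Running the Lanczos process on the residual until breakdown would not help.

(2) For $k=50$ and $m=2$, the worst-case local factor of the plain restart is that of four CG steps. For a fixed value of $k+m$, this factor is smallest when $k\approx2m$.

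## 4. LTRSR with tCG initialization or limited memory

The outer step cannot increase $f$, but it also replaces the multiplier. Its optimality condition reads

$$u_j^TAz_{i+1}+\tau_{i+1}\,u_j^Ts_{i+1}=0,\qquad j\in J_i. \tag{4.1}$$

If $0\notin J_i$ and the iterates lie on the unit sphere near $s_*$, every $u_j$ in (4.1) is a short chord. Both inner products are then quadratic in the errors, so nothing forces $\tau_{i+1}$ to be small. We now turn this observation into a lower bound.

We consider two settings:

(a) LTRSR_tCG($\varsigma$) with $2\le\varsigma\le\infty$, for which we put $p=2$;

(b) LTRSR($\varsigma$) with $2\le\varsigma<\infty$, for which we put $p=\varsigma$.

In both, $J_i$ contains $i-1$ and $i$, but not $0$, for all $i\ge p$. Fix $N\ge p$, and for $1\le i\le N$ define

$$d_i=\begin{cases}k,&i\le p,\\ \min(k,m),&i>p,\end{cases}\qquad n_i=d_1+\dots+d_i,\qquad d=n_N=pk+(N-p)\min(k,m), \tag{4.2}$$

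with $n_0=0$.

### 4.1. The limiting iteration

By a *Jacobi matrix* we mean a symmetric positive definite tridiagonal matrix with nonzero subdiagonal entries. Let $C$ be a Jacobi matrix of order $d+1$. Put $x_1=C^{-1}e_1$ and
$$\varphi(\xi)=\xi^TC\xi+2e_1^T\xi=\|x_1+\xi\|_C^2-\|x_1\|_C^2 .$$
Starting from $\xi_1=0$, cycle $i$ of the *limiting iteration* has two steps.

1. Let $v_i$ minimize $\varphi(\xi_i+v)$ over $v\in\mathcal K_{d_i}(C,C\xi_i+e_1)$.
2. Let $\xi_{i+1}$ minimize $\varphi$ over the admissible points $\xi_i+\sum_{j\in J_i\setminus\{0\}}c_jv_j$.

For $i<p$ all these points are admissible. For $i\ge p$ a point is admissible if

$$G_i(c):=\Big\|\xi_i+\sum_jc_jv_j\Big\|^2-\|\xi_i\|^2-\sum_jc_j\big(\|\xi_j+v_j\|^2-\|\xi_j\|^2\big)=0. \tag{4.3}$$

The function $G_i$ is unchanged if the same vector is added to all the $\xi_j$. The points $\xi_i$ and $\xi_i+v_i$ are always admissible. Step 2 may have several minimizers, and we call any sequence of choices a *trajectory*.

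**Lemma 4.1.** *The following hold on every trajectory.*

(i) *Each admissible point of cycle $i$ with $c_i=0$ has $\varphi\ge\varphi(\xi_i)$.*

(ii) *The last nonzero entries of $v_i$ and of $\xi_{i+1}$ are in position $n_i$.*

(iii) *The first $i$ cycles depend only on the leading $n_i\times n_i$ block $C_i$ of $C$.*

*Proof.* (i) This is trivial for $i=1$. For $i>1$ the point was already admissible in cycle $i-1$. Indeed, $J_i\setminus\{i\}\subset J_{i-1}$. If cycle $i-1$ is constrained, then so is cycle $i$, and we add the equation (4.3) for $\xi_i$ in cycle $i-1$ to that for the point in cycle $i$.

(ii) By induction, the last nonzero entry of $C\xi_i+e_1$ is in position $n_{i-1}+1$. Its grade therefore exceeds $d_i$. The CG residual polynomial of step 1 then has degree exactly $d_i$, so $v_i$ ends in position $n_i$. Since $\varphi(\xi_{i+1})\le\varphi(\xi_i+v_i)<\varphi(\xi_i)$, part (i) shows that $c_i\ne0$ at $\xi_{i+1}$.

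(iii) The first $i$ cycles use only vectors supported in the first $n_i$ positions. ∎

By (ii), the $v_j$ are linearly independent. For $i\ge p$, the admissible set is therefore a sphere of positive radius in the affine space $\xi_i+\operatorname{span}\{v_j:j\in J_i\}$.

We call $C$ *regular* if it has finitely many trajectories and, in each cycle $p\le i\le N$ of each of them, the minimizer of $\varphi$ over that affine space is not admissible.

### 4.2. Density of regular matrices

**Lemma 4.2.** *Regular matrices are dense among the Jacobi matrices of order $d+1$.*

*Proof.* We choose $C_1,C_2,\dots,C_N$ in turn, with entries arbitrarily close to those of a given Jacobi matrix. We maintain the following properties.

* (R1) There are finitely many trajectories through cycle $i$.
* (R2) On each of them, and for each $1\le j\le i$, the Ritz values of $C$ on $\operatorname{span}(v_j,\dots,v_i)$ are simple.
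* (R3) If $i\ge p$, then $G_i(c^\circ)\ne0$ on each of them, where $c^\circ$ is the coefficient vector of the unconstrained minimizer in step 2.

For $i=1$ there is nothing to prove. Let $i\ge2$, put $q=n_{i-1}$, and suppose that $C_{i-1}$ has been chosen. The new entries are the coupling entry $\gamma$ in position $(q+1,q)$ and a trailing block $C'$ of order $d_i$.

Fix one of the finitely many trajectories through cycle $i-1$. Then $v_i$ is a rational function of the new entries. So are $G_i(c^\circ)$ and the discriminants of the characteristic polynomials in (R2). These functions are defined whenever $C_i$ is a Jacobi matrix. We show that none of them vanishes identically.

To do so, we take the test values
$$\gamma=\sqrt{\mu t},\qquad C'=tF,\qquad t\to\infty .$$
Here $F$ is a fixed Jacobi matrix with $e_1^TF^{-1}e_1=1$, and $\mu>0$ is small. The Schur complement of $C'$ in $C_i$ is $C_{i-1}-\mu e_qe_q^T$, so $C_i$ is a Jacobi matrix.

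Let $\zeta\ne0$ be the $q$th entry of $\xi_i$. For $0\le l<d_i$,
$$\frac{C_i^l(C_i\xi_i+e_1)}{\gamma t^l}=(0,\ \zeta F^le_1)+O(t^{-1/2}).$$
The limits form a basis of the trailing coordinates. The Krylov subspace of step 1 thus consists of the vectors $v=t^{-1/2}(R_ty,y)$, $y\in\mathbb R^{d_i}$, for a matrix $R_t=O(t^{-1/2})$.

For any $h$ supported in the first $q$ positions,
$$\varphi(\xi_i+h+v)\to\varphi(\xi_i+h)+2\sqrt\mu\,(\zeta+h_q)\,y_1+y^TFy,$$
with convergence of the coefficients of these quadratics. Taking $h=0$ shows that the vector $y$ belonging to $v_i$ tends to $-\sqrt\mu\,\zeta F^{-1}e_1$. Hence $v_i\to0$, and

$$\varphi(\xi_i+h+c_iv_i)\to\varphi(\xi_i+h)-2\mu\zeta(\zeta+h_q)c_i+\mu\zeta^2c_i^2. \tag{4.4}$$

*The discriminants.* The case $j=i$ is trivial. For $j<i$, let $Q$ be an orthonormal basis of $\operatorname{span}(v_j,\dots,v_{i-1})$, and put $V=[Q,v_i]$. By (4.4) and $v_i\to0$,
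$$\det(V^TC_iV-\theta V^TV)\to\mu\zeta^2\det\big(Q^TC_iQ-\mu Q^Te_qe_q^TQ-\theta I\big).$$
The matrix $Q^TC_iQ$ does not involve the new entries, and its eigenvalues are simple by induction. For small $\mu$ the limit polynomial therefore has simple zeros. Its degree is one less than that of the polynomials on the left. So one Ritz value tends to infinity and the others tend to distinct limits. The discriminant is nonzero for large $t$.

*The function $G_i(c^\circ)$, for $i\ge p$.* Let $\mathcal W=\operatorname{span}\{v_j:j\in J_i,\ j<i\}$, which contains $v_{i-1}$. For $h\in\mathcal W$, let $\bar G(h)$ be the value of $G_i$ at the coefficients of $h$ and $c_i=0$. Then $\bar G(h)$ equals $\|h\|^2$ plus a linear function of $h$, and it does not involve the new entries.

For small $\mu$ the limit in (4.4) is strictly convex in $(h,c_i)$. So $c^\circ$ converges as $t\to\infty$. Eliminating $c_i$, we see that its $\mathcal W$-part tends to the minimizer $h(\mu)$ of
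$$\varphi(\xi_i+h)-\mu(\zeta+h_q)^2,\qquad h\in\mathcal W .$$
Because $v_i\to0$, it follows from (4.3) that $G_i(c^\circ)\to\bar G(h(\mu))$.

Let $\bar h\in\mathcal W$ satisfy $\bar h^TC_ih=h_q$ for all $h\in\mathcal W$. It is nonzero, since the $q$th entry of $v_{i-1}$ is nonzero. The optimality condition for $h(\mu)$ gives
$$h(\mu)=h(0)+\frac{\mu\,(\zeta+h(0)_q)}{1-\mu\bar h_q}\,\bar h .$$

If $\zeta+h(0)_q\ne0$, then $h(\mu)$ moves injectively along a line. The strictly convex quadratic $\bar G$ vanishes at no more than two points of that line.

If $\zeta+h(0)_q=0$, then $h(\mu)=h(0)\ne0$. Since $h(0)$ is the unique minimizer of $\varphi(\xi_i+h)$ on $\mathcal W$, we have $\varphi(\xi_i+h(0))<\varphi(\xi_i)$. Lemma 4.1(i) now gives $\bar G(h(0))\ne0$.

In both cases $G_i(c^\circ)\neq0$ for some small $\mu$ and large $t$.

We have thus obtained finitely many nonzero rational functions. The new entries can be chosen arbitrarily near their prescribed values and outside all the zero sets. This gives (R2) and (R3).

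It remains to check (R1). By the optimality conditions for a quadratic on a sphere (see [10]), any two global minimizers differ by an eigenvector for the smallest eigenvalue of the Hessian. By (R2) this eigenvalue is simple, so step 2 has at most two minimizers. ∎

### 4.3. The lower bound

**Theorem 4.3.** *Let $k,m\ge1$, $\ell\ge\max(k,m)$, $\lambda_*>\kappa>1$ and $0<\delta<1$. Consider setting* (a) *or* (b), *let $N\ge p$, and let $d=pk+(N-p)\min(k,m)$. There are a family* (2.5) *of order $\ell+d+1$ and a constant $\tau_0>0$ such that the following hold for all sufficiently small $\varepsilon$.*

(i) *$E_1$ is of exact order $\varepsilon$, and*
$$E_{N+1}\ge(1-\delta)\,\frac{E_1}{T_d}.$$

(ii) *For $p<i\le N+1$ we have $|\lambda_i-\lambda_*|\ge\tau_0$ and $\|r_i\|\ge\tau_0$, although $\|s_i-s_*\|=O(\varepsilon)$.*

(iii) *On the same problem, the plain restart from the same $s_1$ satisfies*
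$$E_{N+1}\le(1+\delta)\,\frac{E_1}{T_k^{\,N}}.$$

*Proof.* Apply Lemma 2.2 with degree $d$ to a slightly smaller interval inside $(1,\kappa)$. Tridiagonalize the resulting pair $(\Theta,\sigma)$ by the Lanczos process. Then perturb the Jacobi matrix using Lemma 4.2. By continuity, we obtain a regular $C$ with spectrum in $[1,\kappa]$ such that, for $x_1=C^{-1}e_1$,

$$\min_{\xi\in\operatorname{span}(e_1,\dots,e_d)}\|x_1+\xi\|_C>(1-\delta)\frac{\|x_1\|_C}{T_d}. \tag{4.5}$$

Use this $C$ and $x_1$ in (2.5). Since $\lambda_*>\kappa$, the function $f$ is strictly concave. All inner and outer solutions therefore lie on the unit sphere.

Take any sequence $\varepsilon\to0$ and any choice of subproblem solutions. We show that, along a subsequence, there is a trajectory such that, with $x_i=x_1+\xi_i$,

$$s_i\leadsto x_i,\qquad \begin{cases}r_i/\varepsilon\to(0,Cx_i),& i\le p,\\ \tau_i\to\bar\tau_i\ne0,& p<i\le N+1,\end{cases} \tag{4.6}$$

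and $u_i/\varepsilon\to(0,v_i)$ for $1\le i\le N$. The numbers $\bar\tau_i$ will be determined by the trajectory. For $i=1$, (4.6) is (2.6). Assume it up to index $i\le N$.

*The inner step.* If $i\le p$, then $s_i\to(a,0)$ and $r_i/\varepsilon\to(0,Cx_i)$ give
$$\mathcal V_i\to\mathcal K_m(A_0,a)\oplus\mathcal K_k(C,Cx_i).$$

If $i>p$, then $\tau_i\ne0$ for small $\varepsilon$, and (2.3) gives
$$\mathcal V_i=\begin{cases}\mathcal K_k(A,r_i)+\mathcal K_m(A,Az_i),&k\ge m,\\ \mathcal K_m(A,s_i)+\mathcal K_k(A,Az_i),&k<m.\end{cases}$$
Now $r_i\to\bar\tau_i(a,0)$ and $Az_i/\varepsilon\to(0,Cx_i)$. Hence

$$\mathcal V_i\to\mathcal K_{\max(k,m)}(A_0,a)\oplus\mathcal K_{\min(k,m)}(C,Cx_i). \tag{4.7}$$

In each case the limiting Krylov vectors are independent, by $\ell\ge\max(k,m)$ and the proof of Lemma 4.1(ii). Lemma 2.3 gives $\hat s_{i+1}\leadsto x_i+v_i$, and so $u_i/\varepsilon\to(0,v_i)$.

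*The outer step for $i<p$.* In setting (b), $s_i\in\operatorname{span}(u_0,\dots,u_i)$. The outer step thus solves the TRS on this linear subspace, which converges to $\operatorname{span}(a)\oplus\operatorname{span}(v_1,\dots,v_i)$. Lemma 2.3 gives (4.6) for $i+1$.

In setting (a) we have $i=1$, and the feasible set is the chord from $s_1$ to $\hat s_2$. For small $\varepsilon$, $f(\hat s_2)<f(s_1)$, so $s_2=\hat s_2$. Since $u_1^Ts_2=\|u_1\|^2/2\ne0$, equation (4.1) has only one solution $\tau_2$. The outer multiplier therefore equals the inner one. Lemma 2.3, as applied to the inner step, gives (4.6) for $i+1=2$.

*The outer step for $i\ge p$.* Put $s(c)=s_i+\sum_{j\in J_i}c_ju_j$. The points $s_*$, $s_j$ and $s_j+u_j$ are unit vectors, so
$$2s_*^Tz_i=-\|z_i\|^2,\qquad 2s_*^Tu_j=\|z_j\|^2-\|z_j+u_j\|^2 .$$
This gives the exact identity
$$\|s(c)\|^2-1=\Big\|z_i+\sum_jc_ju_j\Big\|^2-\|z_i\|^2-\sum_jc_j\big(\|z_j+u_j\|^2-\|z_j\|^2\big).$$
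By the translation invariance of (4.3), we have, as quadratics in $c$,
$$\frac{\|s(c)\|^2-1}{\varepsilon^2}\to G_i(c),\qquad \frac{\|s(c)-s_*\|_A^2}{\varepsilon^2}\to\Big\|x_i+\sum_jc_jv_j\Big\|_C^2 .$$

By (2.2), the outer step minimizes the second quadratic on the zero set of the first. The function $G_i$ is strictly convex and has two distinct zeros. Its zero set is thus a nondegenerate ellipsoid, on which $\nabla G_i\ne0$. The zero sets for $\varepsilon>0$ converge to it in the Hausdorff metric. Along a subsequence, the minimizers converge to a minimizer $c$ of the limiting problem. This defines $\xi_{i+1}$ and gives $s_{i+1}\leadsto x_{i+1}$.

Now divide (4.1) by $\varepsilon^2$. Its two inner products satisfy
$$\frac{u_j^TAz_{i+1}}{\varepsilon^2}\to v_j^TCx_{i+1},\qquad \frac{u_j^Ts_{i+1}}{\varepsilon^2}\to\frac12\frac{\partial G_i}{\partial c_j}(c).$$
Since $\nabla G_i(c)\ne0$, the numbers $\tau_{i+1}$ converge to a limit $\bar\tau_{i+1}$ determined by the trajectory. If this limit were zero, then $v_j^TCx_{i+1}=0$ for all $j\in J_i$. The unconstrained minimizer would then be admissible, contrary to regularity. This completes the induction.

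Along the subsequence, $E_i/\varepsilon\to\|x_i\|_C$, and $\|r_i\|\to|\bar\tau_i|$ for $i>p$. By Lemma 4.1(ii), $\xi_{N+1}\in\operatorname{span}(e_1,\dots,e_d)$, so (4.5) applies to $x_{N+1}$. Let $2\tau_0$ be the least of the finitely many values $|\bar\tau_i|$ over all trajectories. Every sequence $\varepsilon\to0$ then has a subsequence on which (i) and (ii) eventually hold. Hence they hold for all small $\varepsilon$.

For (iii), suppose that the plain restart has $s_i\leadsto y_i$ and $r_i/\varepsilon\to(0,Cy_i)$, starting from $y_1=x_1$. If $y_i$ has grade greater than $k$, Lemma 2.3 gives the same relations for $i+1$. The vector $y_{i+1}$ results from $k$ CG steps, so $\|y_{i+1}\|_C\le\|y_i\|_C/T_k$.

Otherwise $y_i=\psi(C)Cy_i$ for a polynomial $\psi$ of degree less than $k$. Then $\mathcal V_i$ contains the point $s_i-\psi(A)r_i\leadsto0$, and all later errors are $o(\varepsilon)$. In either case $\limsup E_{N+1}/E_1\le T_k^{-N}$. ∎

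*Remark* 4.1.

(1) Suppose that, in setting (a) or (b), a bound $E_{N+1}\le K\varrho^NE_1$ holds for all problems (2.1) with small $E_1$, where $K$ and $\varrho$ are independent of $N$ and $n$. Theorem 4.3 forces $\varrho\ge\rho^{\min(k,m)}$. Corollary 3.2 gives a local factor of at most $2\rho^{\min(k,m)}$. So the exponent $\min(k,m)$ is exact, and the factor is determined to within 2.

(2) Take the parameters $k=50$, $m=2$, $\ell=500$ and $N=200$ of [19], with $\kappa=10^4$, in setting (a). Then $d=496$ and $T_d\approx1.02\times10^4$, while $T_k^N>10^{37}$. On the problems of Theorem 4.3, the nested method gains about four digits at most. The plain restart gains at least 37.

(3) In the experiments of [19], the multiplier error was observed to be roughly of the order of $f(s_i)-f(s_*)$. Part (ii) shows that no general estimate of this kind holds in settings (a) and (b). It also shows that the residual used for stopping can exceed the error by an arbitrarily large factor.

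(4) The order of the problems grows with $N$, and we have not estimated $\tau_0$ or the threshold for $\varepsilon$. We do not claim that the multipliers fail to converge on a single fixed problem. The theorem concerns the algorithms as specified in section 2.1, and it says nothing about the code used in [19].

## 5. Concluding remarks

We have determined how far the degree $\min(k,m)$ in the bound of Zhang and Shen can be raised, near a nondegenerate solution with a positive multiplier, for three forms of their method. For the plain restart the exact factor is $1/T_{\min(k,2m)}$. For the nested forms whose outer basis lacks the first iterate, no bound independent of the dimension can raise the degree.

Both results depend on what one cycle passes to the next. The inner step leaves a residual that satisfies (3.2), and this doubles the value of the short Krylov subspace. An outer step over short chords can destroy that property and spoil the multiplier. The long Krylov subspace is then spent on the wrong vector, as (4.7) shows. Adding $\operatorname{span}(s_i)+\mathcal K_{m-1}(H,g)$ to the outer step restores (3.2). For $m=2$ this means adding the two vectors $s_i$ and $g$.

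Our lower bounds do not apply to this enlarged outer step or to LTRSR($\infty$). We have also not shown that the factor of Theorem 3.4 can be approached for every prescribed length of the first cycle.

## References

[1] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018.

[2] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[3] J. Erhel and F. Guyomarc'h, *An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1279–1299.

[4] B. Feng and G. Wu, *On convergence of the generalized Lanczos trust-region method for trust-region subproblems*, arXiv:2207.12674, 2022.

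[5] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[6] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[7] N. I. M. Gould and V. Simoncini, *Error estimates for iterative algorithms for minimizing regularized quadratic subproblems*, Optim. Methods Softw., 35 (2020), pp. 304–328.

[8] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[9] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[10] W. W. Hager, *Minimizing a quadratic over a sphere*, SIAM J. Optim., 12 (2001), pp. 188–208.

[11] W. W. Hager and S. Park, *Global convergence of SSM for minimizing a quadratic over a sphere*, Math. Comp., 74 (2005), pp. 1413–1423.

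[12] X. Jia, X. Liang, C. Shen, and L.-H. Zhang, *Solving the cubic regularization model by a nested restarting Lanczos method*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 812–839.

[13] Z. Jia and F. Wang, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914.

[14] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[15] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963), pp. 14–23.

[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[17] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

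[18] H. A. van der Vorst and C. Vuik, *GMRESR: A family of nested GMRES methods*, Numer. Linear Algebra Appl., 1 (1994), pp. 369–386.

[19] L.-H. Zhang and C. Shen, *A nested Lanczos method for the trust-region subproblem*, SIAM J. Sci. Comput., 40 (2018), pp. A2005–A2032.

[20] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., 27 (2017), pp. 2110–2142.
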